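# Transferring stochastic object-oriented dynamics to tasks of every size

Claude

*Autonomous unpublished manuscript*

**Keywords:** Reinforcement learning; Transfer learning; Object-oriented representations; Sample complexity

## Abstract

Object-oriented representations allow a Reinforcement Learning (RL) agent to learn the dynamics of a domain in small tasks and reuse them in large ones. For Deictic Object-Oriented MDPs, previous research guarantees such transfer when effects are deterministic. When effects are stochastic, every object inherits the same estimation error, and no fixed amount of data gives an accurate model of all tasks. In this paper we ask whether a fixed amount of data can nevertheless give a near-optimal policy in all tasks. We prove that it can, provided the predicates are built from local tests and global statements about "any" or "all" objects, as in the Taxi and Sokoban domains. The proof rests on a simulation lemma for optimal values that does not depend on the number of objects. On a $d$-dimensional grid with horizon $H$ and smallest positive effect probability $\lambda$, the worst-case number of observations per rule needed for zero-shot transfer is $\Theta(H^{2d+4}\log(1/\delta)/(\lambda\epsilon^2))$. We also give an online algorithm whose number of suboptimal episodes, over any sequence of tasks, is bounded independently of both their sizes and $\lambda$. Without locality, transfer to $n$ objects has polylogarithmic cost for first-order predicates and linear cost for predicates that count.

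## 1. Introduction

A central aim of transfer learning in RL is to reuse what was learned in simple tasks when solving harder ones. Object-oriented representations support this by attaching rules to object classes, so that one description, called a *schema*, covers tasks with any number of objects [1]. Marom and Rosman [2,3] introduced Deictic Object-Oriented Markov Decision Processes (Deictic OO-MDPs), in which each object responds to an action according to predicates evaluated from its own point of view. They learn a schema in small Taxi and Sokoban tasks and use it in much larger ones without further learning.

Their formalism allows stochastic effects, but their algorithm $DOORMAX_D$ requires deterministic ones, and they leave the stochastic case to future research. That case raises a question with no deterministic counterpart. A deterministic rule can be learned exactly, after which the size of the target task is irrelevant. A probability can only be estimated, and in a task with $n$ objects the estimate is used up to $n$ times per step. An error of order $1/\sqrt n$ can already make the predicted and true next-state distributions nearly disjoint. We therefore ask:

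> *Must an agent learn more before it can transfer to a larger task?*

We show that the answer depends on the logical form of the predicates. For the kind used in [3] it is no, even though the model of a large task is inaccurate and misjudges the values of some policies almost completely.

This paper makes four contributions: 1) we prove a simulation lemma for optimal values that is independent of the number of objects; 2) we determine the sample complexity of zero-shot transfer to all tasks at once, up to a factor that depends only on the schema and the density of objects; 3) we give an online algorithm for stochastic deictic dynamics whose guarantee depends neither on task size nor on how rare an effect can be; 4) we show that these size-free guarantees for zero-shot transfer fail for non-local predicates, and we bound the cost in that case.

Section 2 gives background and discusses earlier work; section 3 introduces local schemas; section 4 presents the algorithms; section 5 states the theorems; sections 6 and 7 discuss open questions and conclude. Appendix A lists the assumptions, and the remaining appendices contain the proofs.

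## 2. Background

### 2.1. Markov decision process

We consider episodic MDPs with a finite action set $\mathcal A$ and steps $t=0,\dots,H-1$. Rewards are non-negative, may depend on $t$, and sum to at most 1 along every trajectory. Bounded rewards take this form after shifting and scaling, and discounted tasks do so after truncation. Policies may be randomized and may depend on the history. A policy is *$\epsilon$-optimal* if its expected return is within $\epsilon$ of the best possible. Throughout, $0<\epsilon,\delta<1$.

### 2.2. Deictic OO-MDPs

A state consists of finitely many objects, each with a class and attribute values. We call a pair of an object and one of its attributes a *slot*. For each action and class attribute, the schema has a binary tree whose internal nodes are deictic predicates $f(o,s)$. Given a state and an action, each slot follows its tree to a *leaf* $c$. It then draws an effect from a distribution $p_c$, independently of the other slots, and the effect is applied to its value. With complete trees this is the stochastic formalism of [3, section 3.1].

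Let $C$ be the total number of leaves and $K$ the largest number of effects at a leaf. The unknown parameter is $p=(p_c)$. As in [3], effects are invertible, so the agent sees the result of each draw. We call $p$ *$\lambda$-bounded* if each $p_c(e)$ is either 0 or at least $\lambda$.

A *task* is a start state. We write $V_p^\pi$ and $V_p^*$ for the value of $\pi$ and the optimal value in a given task. A *greedy policy* $\pi_q$ for a parameter $q$ attains the maximum in the Bellman equation for $q$ at every time and state. This is the policy returned by value iteration.

### 2.3. Efficient learning

Model-based guarantees usually rest on a simulation lemma, which says that if next-state distributions are accurate in total variation then the value of every policy is accurate [4]. The KWIK (knows what it knows) framework [5], which underlies $DOORMAX_D$, takes this route. Its learner must predict accurately or return $\perp$, and the KWIK-bound limits the number of $\perp$ answers.

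This approach handles stochastic Propositional OO-MDPs [6,7] and transition templates shared between tasks [8]. Those guarantees concern a single outcome drawn at each step. When many variables are drawn independently, as in factored MDPs, the bounds grow polynomially with the number of variables [9,10].

Size-independent guarantees are known in other settings. Guestrin et al. [11] generalize class-based value functions across worlds, given the dynamics and on average over a distribution of worlds. Qu, Wierman and Li [12] use locality in networks to find approximate stationary points among localized policies, for a reward that averages local terms. We compare against all policies in every task, and a single object may change both the reward and the dynamics of every other object.

Our arguments draw on several earlier ideas. Solan [13] compares MDPs through ratios of probabilities, with constants that grow with the number of states. Li, Wang and Yang [14] remove the horizon from tabular sample complexity using multiplicative perturbation bounds and quantiles of visit counts, and our exploration rule is related to the latter. Lemma 1 is a weighted form of the satisfiability coding lemma of Paturi, Pudlák and Zane [15], and its proof follows theirs. Theorem 4 uses Boppana's bound on the sensitivity of shallow circuits [16].

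## 3. Transferable stochastic dynamics with local schemas

### 3.1. Formalism

Each object has a position in $\mathbb Z^d$, and distances are measured in the maximum norm. Other attributes may have arbitrary domains. Fix integers $R,G,k\ge1$.

**Definition 1.** A *local test* $\varphi(o,s)$ is a Boolean function of $o$ and of the objects within distance $R$ of $o$. A *global proposition* is a statement "at least $j$ objects satisfy $\varphi$", where $\varphi$ is a local test and $1\le j\le k$.

**Definition 2.** A schema is *local* if there are $G$ global propositions, with vector of truth values $g(s)$, such that:

- every deictic predicate $f(o,s)$ is a Boolean function of $g(s)$ and of local tests at $o$;
- the reward has the form $r_t(g(s),a,g(s'))$; and
- no choice of effects moves an object further than $R$ in one step.

We consider all tasks whose start state has at most $\rho$ slots in each cell, for a fixed $\rho\ge1$. Neither the number of objects nor the extent of the grid is bounded. Put

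$$w=k\rho\,(4RH+2R+1)^d,\qquad L=wH^2\,(2G+\ln|\mathcal A|).$$

For a fixed schema and density, $L=O(H^{d+2})$.

**Definition 3.** Suppose $p_c$ and $q_c$ have the same support for each $c$. Their *ratio distance* is

$$\Delta(p,q)=\max_c\ \max_{e,e'\in\operatorname{supp}p_c}\ \ln\frac{p_c(e)\,q_c(e')}{q_c(e)\,p_c(e')}.$$

This is Hilbert's projective metric, maximized over leaves. If each $q_c$ is proportional to a vector with entries in $[(1-\xi)p_c(e),(1+\xi)p_c(e)]$, where $\xi\le1/2$, then

$$\Delta(p,q)\le\ln\frac{1+\xi}{1-\xi}\le3\xi.\tag{1}$$

### 3.2. Examples

All the predicates and propositions that [3] uses for Taxi and Sokoban fit Definition 2 with $R=2$ and $k=1$. For instance:

- *AnyWall2EastOfPerson* is a local test.
- *AnyPassengerInAnyTaxi* is a global proposition.
- *AllBoxesAtAnyStorage* is the negation of the global proposition "some box has no storage in its cell".

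These schemas remain local whatever probabilities are attached to their effects. A terminal condition is a proposition that freezes all objects.

More generally, suppose cells hold boundedly many objects and the predicates are first-order formulas over finitely many attribute tests and bounded-range relations, such as *Touch* and *On*. States are then structures of bounded degree, so Hanf's theorem applies [17,18]. It says that each such formula is equivalent to a Boolean combination of two kinds of statement: descriptions of a bounded neighbourhood of the free variable, and sentences "at least $j$ elements have a neighbourhood of a given type". Hence the schema is local, however deeply its quantifiers are nested, provided objects move at bounded speed.

### 3.3. The limitations of accurate prediction

Consider $n$ lamps that are on, each of which stays on with probability $\theta$ in the next step. By Chebyshev's inequality, the fraction $X$ that stays on satisfies

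$$P\big(|X-\theta|\ge2/\sqrt n\big)\le1/16.\tag{2}$$

Parameters that differ by at least $4/\sqrt n$ therefore give next-state distributions at total variation distance at least $7/8$.

Now let a second step offer one action with reward 1 and another with reward 0. The policy that takes the first exactly when $X>1/2$ has value at least $15/16$ for $\theta=1/2+2/\sqrt n$, and at most $1/16$ for $\theta=1/2-2/\sqrt n$. So no size-free simulation lemma holds for all policies, even in a local schema. The KWIK route is closed as well.

**Proposition 1.** *No learner that predicts the next state of the lamps, to total variation $1/4$ and with failure probability $1/4$, has a finite KWIK-bound over tasks of all sizes.*

**Proof.** Draw $\theta$ uniformly from $[1/4,3/4]$ and present inputs with $n_1,n_2,\dots$ lamps. Fix the learner's random bits. Even if it sees all earlier outcomes, it has at most $2^{n_1+\dots+n_{j-1}}$ possible predictions for input $j$. By (2), each is accurate for a set of $\theta$ of diameter at most $4/\sqrt{n_j}$.

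Choose $n_j$ so large that an accurate prediction for input $j$ has probability at most $2^{-j-1}$. The probability of ever making an accurate prediction is then at most $1/2$. A finite KWIK-bound would require at least $3/4$. □

## 4. Algorithms

### 4.1. Zero-shot transfer

The zero-shot procedure collects $m$ draws at each leaf, from any source tasks in which that leaf occurs. It lets $q_c$ be the empirical distribution of the first $m$ draws, and follows $\pi_q$ in the target task. Leaves that cannot occur in the target need no data.

We say that *$m$ draws suffice* for a family of tasks if some learner, given $m$ draws per leaf, has the following guarantee. For every $\lambda$-bounded $p$, with probability at least $1-\delta$, it returns an $\epsilon$-optimal policy for every task in the family.

### 4.2. Learning across tasks

Without a lower bound $\lambda$, an effect that was never seen in small tasks may be almost certain to occur in a large one. The agent must then keep exploring without knowing how rare the missing effects are. Algorithm 1 does this.

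An effect $e$ is *known* at leaf $c$ once it has been drawn there $m$ times. Let $T_c(e)$ be the number of draws at $c$ up to and including the $m$-th occurrence of $e$. The estimate $q_c$ is supported on the known effects, with $q_c(e)$ proportional to $1/T_c(e)$. If no effect is known, $q_c$ is a point mass on a fixed effect.

To explore, the agent imagines that each draw at $c$ is independently *marked* with probability $u$. If $N_c$ is the number of draws at $c$ in the episode, the probability of some mark is

$$\Phi_c^\pi(q,u)=E_q^\pi\big[1-(1-u)^{N_c}\big],\qquad \Phi_c^*(q,u)=\max_\pi\Phi_c^\pi(q,u).$$

This maximum is the optimal value in a *marked schema*, obtained as follows:

- Extend each attribute value by a flag, initially down, which the original predicates ignore.
- At leaf $c$, pair each effect with an independent Bernoulli($u$) bit. The value 1 raises the flag permanently.
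- Add the proposition "some object has a raised flag", and replace the reward by a payment of 1 when it first becomes true.

Behaviour after the first mark is irrelevant, so a policy keeps its value if it always acts as though all flags were down. The marked schema is local, with constant at most $2L$ in place of $L$.

**Algorithm 1:** *LearnAcrossTasks*.

```
Input: ε, δ
1  κ ← ε/(16C);  ξ ← κ/(6L);  m ← ⌈5 ξ⁻² ln(4CK/δ)⌉
2  foreach episode, given its task, do
3      compute q from the known effects
4      π₀ ← greedy policy for q
5      foreach leaf c do
6          u_c ← least u in {1, 1/2, 1/4, ...} with Φ*_c(q,u) ≥ 2κ, or 1 if none
7          π_c ← greedy policy of the marked schema for (q, c, u_c),
                  acting as though all flags were down
8      with probability 1 − ε/2 follow π₀;
       otherwise follow π_c for a uniformly random leaf c
9      record all effects drawn
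```

Line 6 finds the rarest mark that the agent could produce with appreciable probability in the current task. The search ends because $\Phi_c^*(q,u)\to0$ as $u\to0$. The policy of the episode is the mixture in line 8.

## 5. Theory

The proofs of the four theorems are in Appendices B to E.

**Theorem 1** (Size-free simulation lemma). *In every task of a local schema, if $\Delta(p,q)\le\eta$ then*

$$V_q^*-L\eta\ \le\ V_p^{\pi_q}\ \le\ V_p^*\ \le\ V_q^*+L\eta.$$

The idea is that rewards depend only on the sequence of actions and global propositions, which has $O(H)$ bits. A true proposition has a witness that depends on few slots. A false proposition may be vulnerable to a change in many slots, but it is then exponentially unlikely to be false. Choosing among $2^{O(H)}$ sequences gives the agent only a limited ability to find such exceptions.

**Theorem 2** (Zero-shot transfer).

*(a) For every local schema, the procedure of section 4.1 shows that*

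$$m=\left\lceil\frac{108L^2}{\lambda\epsilon^2}\ln\frac{2CK}{\delta}\right\rceil$$

*draws suffice for all tasks.*

*(b) For every $d\ge1$ there is a local schema, with $|\mathcal A|=G=2$ and $R=k=1$, for which the following holds. If $H\ge4$, $\lambda\le1/16$, $\epsilon\le1/48$, $\delta\le1/8$, and $m$ draws suffice for all tasks with at most one object per cell, then*

$$m=\Omega_d\!\left(\frac{H^{2d+4}}{\lambda\epsilon^2}\ln\frac1\delta\right).$$

The two bounds agree in $H$, $\lambda$, $\epsilon$ and $\delta$. In particular, the exponent $d+2$ in Theorem 1 cannot be lowered. An agent that continues to learn can avoid the dependence on $\lambda$.

**Theorem 3** (Learning across tasks). *Fix a local schema and any parameter $p$. Let an adversary choose the task of each episode after seeing all earlier episodes. With probability at least $1-\delta$, the policy of Algorithm 1 is $\epsilon$-optimal in all but*

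$$O\!\left(\frac{C^5KL^2}{\epsilon^4}\ln\frac{2CK}{\delta}\right)$$

*episodes.*

Finally, we drop locality. Rewards are still functions of the action and of finitely many propositions about $s$ and about $s'$. Call a schema *first-order* if its predicates and propositions are first-order formulas that quantify over objects. Their atoms may be equalities or arbitrary relations between attribute values, such as "in the same row".

**Theorem 4** (Beyond locality). *Fix $H\ge2$ and fix $\lambda,\epsilon,\delta$ as in Theorem 2(b). Let $m(n)$ be the least number of draws that suffice for all tasks with at most $n$ objects.*

*(a) Every first-order schema has $m(n)\le(\log n)^{O(1)}$, and some first-order schema has $m(n)=\Omega(\log^2n)$.*

*(b) Every schema has $m(n)=O(n)$, and some schema with a majority proposition has $m(n)=\Omega(n)$.*

*The constants and the exponent in the upper bounds may depend on the schema and the fixed parameters.*

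The upper bound in (b) is the usual simulation argument, and it is all that this argument gives for local schemas too.

## 6. Future research

Our results concern samples. As in [3], planning is exact and may be expensive in large tasks. We also take the trees as given. Complete trees can always be used, but then $C$ is exponential in the number of predicates, so it would be useful to combine Theorem 3 with structure learning.

We do not claim that the exponents in Theorem 3 or the upper exponent in Theorem 4(a) are optimal. The tasks that prove Theorem 2(b) have size exponential in $H^{d+1}$, and the best joint dependence on $n$ and $H$ remains open. So does the case in which the number of actions grows with the task, where Theorem 1 contains a factor $\ln|\mathcal A|$.

## 7. Conclusion

With stochastic effects, a fixed amount of experience cannot yield an accurate model of every task in a deictic domain. For local schemas it still yields near-optimal behaviour in every task, and we have determined how much experience is needed. The practice of learning in small tasks and planning in large ones therefore extends to stochastic dynamics, with no penalty for size as long as the predicates remain local.

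## Appendix A. Assumptions

**Assumption 1.** The classes, actions, predicates, trees and candidate effects are given. The effect probabilities and their supports are unknown.

**Assumption 2.** Slots draw effects independently given the state and action, and the agent observes each draw.

**Assumption 3.** The expected rewards are known, non-negative, and sum to at most 1 along every trajectory.

**Assumption 4.** In Theorems 1 to 3, the schema is local and start states have at most $\rho$ slots per cell.

**Assumption 5.** An exact planning algorithm is available.

## Appendix B. Proof of Theorem 1

Let $\mu=\prod_i\mu_i$ be a product distribution on a finite product set. Write $x^{i\to e}$ for $x$ with coordinate $i$ replaced by $e$. The *influence* of a real function $F$ is

$$I_\mu(F)=\sum_iE_{x\sim\mu,\,e\sim\mu_i}\Big[\big(F(x)-F(x^{i\to e})\big)_+\Big].$$

**Lemma 1.** *Let $S$ be the set of points satisfying a family of constraints, each involving at most $w$ coordinates. For $x\in S$ let $b_S(x)=\sum_i\mu_i\{e:x^{i\to e}\notin S\}$. Then*

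$$\sum_{x\in S}\mu(x)\exp(b_S(x)/w)\le1.$$

**Proof.** Generate a point by visiting the coordinates in a uniformly random order. At coordinate $i$, call a value *forbidden* if, together with the values already chosen, it violates a constraint whose last coordinate in the order is $i$. Draw from $\mu_i$ conditioned on the values that are not forbidden, and abort if these have probability zero.

Fix $x\in S$ with $\mu(x)>0$. Let $\beta_i$ be the forbidden mass at $i$ when the earlier choices agree with $x$. It is a function of the order. Since $x_i$ is never forbidden, $x$ is generated with probability

$$\mu(x)\,E\prod_i\frac1{1-\beta_i}\ \ge\ \mu(x)\,E\exp\Big(\sum_i\beta_i\Big)\ \ge\ \mu(x)\exp\Big(\sum_iE\beta_i\Big).$$

If $x^{i\to e}\notin S$, then this point violates a constraint that involves $i$. With probability at least $1/w$, coordinate $i$ comes last in that constraint, and $e$ is then forbidden. Hence $\sum_iE\beta_i\ge b_S(x)/w$. Summing over $x$ proves the claim. □

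Fix a task, a time $t$, a state $s$ reachable at time $t$, and an action $a$. These determine a leaf $c_i$ for each slot $i$. A vector $x$ of effects, one per slot, gives a next state $s(x)$. Let $V_u$ be the optimal value function under $q$ at time $u$, and define

$$F(x)=r_t\big(g(s),a,g(s(x))\big)+V_{t+1}(s(x)).\tag{3}$$

**Lemma 2.** *For every product distribution $\mu$ on effect vectors, $I_\mu(F)\le L/H$.*

**Proof.** For each time $u$ with $t<u<H$, slot $i$ and leaf $c$, draw an independent seed $\omega_{u,i,c}\sim q_c$. A run *uses* $\omega$ if slot $i$ receives the effect $\omega_{u,i,c}$ whenever it is at leaf $c$ at time $u$. Run $\pi_q$ from $s(x)$ using $\omega$, and record the *transcript*

$$\tau(x,\omega)=(g_{t+1},a_{t+1},g_{t+2},\dots,a_{H-1},g_H)$$

of global truth values and actions. The transcript determines the return from time $t$, whose expectation is $F(x)$. There are at most $M=(2^G|\mathcal A|)^H$ possible transcripts.

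Given any transcript $\tau$, seeds $\omega$ and effect vector $y$, define the *forced run* as follows. It starts at $s(y)$, uses $\omega$, and takes the actions in $\tau$. When it determines leaves, it evaluates local tests on its current state but reads the global propositions from $\tau$. Say that $y$ *fits* $(\tau,\omega)$ if the actual global propositions along the forced run equal those in $\tau$. In that case the forced run is the ordinary run with the same actions and seeds. In particular, $x$ fits $(\tau(x,\omega),\omega)$.

*Step 1: reduction to fitting.* We claim that for all $x$ and $y$,

$$F(x)-F(y)\le P_\omega\big(y\text{ does not fit }(\tau(x,\omega),\omega)\big).\tag{4}$$

Consider the ordinary run from $s(y)$ that uses $\omega$ and takes the actions of $\tau(x,\omega)$. Its state and action at time $u$ depend only on seeds from before time $u$. Each of its transitions therefore has the law prescribed by $q$, given the past. By the Bellman inequalities, its expected return from time $t$ is at most $F(y)$. When $y$ fits, this return equals that of the run from $s(x)$. Otherwise it is smaller by at most 1. This proves (4).

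*Step 2: locality.* Fix $\tau$ and $\omega$, and view the forced run as a function of $y$. The *contents* of a cell are the identities and attribute values of its objects. We claim that the contents of cell $z$ at time $u$ depend only on coordinates $y_i$ whose objects lie, in $s$, within distance $2R(u-t)$ of $z$.

This holds for $u=t+1$ because objects move at most $R$. Any object in $z$ at time $u+1$ was within $R$ of $z$ at time $u$, and its effects are determined by $\tau$, $\omega$ and the objects within $R$ of it. So the contents of $z$ at time $u+1$ are determined by those of the cells within $2R$ at time $u$, and the claim follows by induction.

The number of objects in $z$ that pass a local test at time $u$ thus depends only on objects within $2R(H-t)+R$ of $z$ in $s$. These objects began the episode within $R(2H+1)$ of $z$, so they have at most $w/k$ slots. A global proposition holds exactly when some set of at most $k$ cells contains enough objects that pass its test. Hence each global proposition, at each time, is a disjunction of conditions that each involve at most $w$ coordinates of $y$.

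Let $S_\tau$ be the set of $y$ for which every proposition that $\tau$ records as false is false in the forced run. By the above, $S_\tau$ has the form required by Lemma 1.

*Step 3: counting.* Keep $\omega$ fixed and write $\tau(x)=\tau(x,\omega)$. The transcript $\tau(x)$ records at most $GH$ propositions as true. For each, choose a condition in its disjunction that $x$ satisfies. The chosen conditions involve at most $wGH$ coordinates. For any other coordinate $i$, the vector $x^{i\to e}$ fits unless it leaves $S_{\tau(x)}$. Therefore

$$\sum_i\mu_i\{e:x^{i\to e}\text{ does not fit }(\tau(x),\omega)\}\le wGH+b_{S_{\tau(x)}}(x).$$

Since $x\in S_{\tau(x)}$, Lemma 1 gives

$$E_x\exp\big(b_{S_{\tau(x)}}(x)/w\big)\le\sum_\tau\sum_{x\in S_\tau}\mu(x)\exp\big(b_{S_\tau}(x)/w\big)\le M.$$

By Jensen's inequality, $E_x\,b_{S_{\tau(x)}}(x)\le w\ln M$. Averaging over $\omega$ and using (4),

$$I_\mu(F)\le wGH+w\ln M\le wH(2G+\ln|\mathcal A|)=L/H.\qquad\square$$

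**Proof of Theorem 1.** Write $E_pF$ and $E_qF$ for the expectation of (3) when $x$ is drawn according to $p$ and $q$. For $\theta\in[0,1]$, let $\mu^\theta$ be the product distribution with $\mu_i^\theta\propto q_{c_i}^{1-\theta}p_{c_i}^{\theta}$ on the common support. Put $\ell_i=\ln(p_{c_i}/q_{c_i})$. With $x\sim\mu^\theta$ and $e\sim\mu_i^\theta$,

$$\frac{d}{d\theta}E_{\mu^\theta}F=\sum_i\operatorname{Cov}\big(F(x),\ell_i(x_i)\big)=\frac12\sum_iE\Big[\big(F(x)-F(x^{i\to e})\big)\big(\ell_i(x_i)-\ell_i(e)\big)\Big].$$

The second factor is at most $\eta$ in absolute value, and the first is symmetrically distributed about zero. So the derivative is at most $\eta I_{\mu^\theta}(F)$ in absolute value. Lemma 2 gives

$$|E_pF-E_qF|\le L\eta/H.\tag{5}$$

Now run any policy $\pi$ under $p$, and let $F_t$ be the function (3) for $(t,s_t,a_t)$. Since $V_H=0$ and $V_0(s_0)=V_q^*$, telescoping gives

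$$V_p^\pi-V_q^*=E\sum_{t<H}\big(E_pF_t-E_qF_t\big)+E\sum_{t<H}\big(E_qF_t-V_t(s_t)\big).$$

By (5), the first term is at most $L\eta$ in absolute value. By the Bellman equation, the second is at most zero for every $\pi$ and equals zero for $\pi=\pi_q$. Both outer inequalities follow. Note that $p$ and $q$ were compared only at leaves that can occur in the task. □

## Appendix C. Proof of Theorem 2

**Part (a).** Attach to each leaf an infinite sequence of independent draws from $p_c$, which are used in order. This gives the same process however the data are collected. Put $\xi=\epsilon/(6L)$. If $p_c(e)\ge\lambda$, the Chernoff bound gives

$$P\big(|q_c(e)-p_c(e)|>\xi p_c(e)\big)\le2\exp(-m\lambda\xi^2/3)\le\delta/(CK).$$

If $p_c(e)=0$ then $q_c(e)=0$. By a union bound and (1), $\Delta(p,q)\le3\xi$ with probability at least $1-\delta$. On this event Theorem 1 gives $V_p^*-V_p^{\pi_q}\le6L\xi=\epsilon$ in every task. □

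**Part (b).** *The schema.* There is one class, *Lamp*, and lamps never move. A lamp has Boolean attributes *on* and *quit*, a clock that increases at every step, a fixed integer $h$, and a fixed code in $\{0,1\}^h$. The actions are 0 and 1. According to its clock, each lamp behaves as follows.

- At step 0, action 0 sets *quit*. Action 1, which we call playing, does not.
- At steps $1,\dots,h$, a lamp that is on stays on with probability $\theta$ and otherwise turns off.
- At steps $h+1,\dots,2h$, a lamp turns off if a lamp within distance 1 is off.
- At step $2h+j$, for $1\le j\le h$, a lamp turns off if the action differs from bit $j$ of its code.

Lamps never turn back on. The only reward is paid on the last step. It is $1/2$ if some lamp has *quit* set. Otherwise it is 1 if no lamp is on in the final state, and 0 if some lamp is on. This schema is local. It has one stochastic leaf per action, so the data amount to $2m$ Bernoulli($\theta$) samples.

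*The task.* Let $h=\lfloor(H-1)/3\rfloor$ and $v=h^{d+1}$. For each of the $2^h$ codes, place $b$ cubes of side $h$ filled with lamps carrying that code, with distinct cubes at distance at least 2. All lamps start on, with clock 0 and *quit* unset.

After step $2h$, each cube is entirely on with probability $\theta^v$ and entirely off otherwise. An agent that plays can win exactly when some code has no cube left on, and it does so by spelling out that code. With $\psi(\theta)=-\ln(1-\theta^v)$, the optimal value of playing is

$$f(\theta)=1-\big(1-e^{-b\psi(\theta)}\big)^{2^h}.$$

*The two parameters.* Convexity of $-\ln(1-x)$ gives

$$\psi(\alpha\theta)\ge\alpha^v\psi(\theta)\qquad\text{for }\alpha\ge1,\ \alpha\theta<1.\tag{6}$$

Let $z=1-2^{-2^{-h}}$ and $y=-\ln z$. Then $(1-z)^{2^h}=1/2$. Also $z\le2^{-h}\ln2$, so $y\ge\max(1,h\ln2)$. Put $b=\lfloor y/\psi(2\lambda)\rfloor$, which is at least 1 because $\psi(2\lambda)<1$. By (6),

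$$b\psi(2\lambda)\le y\le2b\psi(2\lambda)\le b\psi(4\lambda).$$

Hence some $\theta_0\in[2\lambda,4\lambda]$ has $b\psi(\theta_0)=y$.

Let $\beta=24\epsilon\le1/2$, $\eta=\beta/(vy)\le1/2$ and $\theta_\pm=\theta_0e^{\pm\eta}$. Both values lie in $[\lambda,1/2]$, so both parameters are $\lambda$-bounded. By (6),

$$b\psi(\theta_+)\ge ye^{\beta/y}\ge y+\beta,\qquad b\psi(\theta_-)\le ye^{-\beta/y}\le y-\beta/2.$$

Bernoulli's inequality says that $1-\alpha z\ge(1-z)^\alpha$ for $0\le\alpha\le1$, with the reverse inequality for $\alpha\ge1$. It follows that

$$1-f(\theta_+)\ge2^{-e^{-\beta}}\ge\frac12+\frac\beta8,\qquad 1-f(\theta_-)\le2^{-e^{\beta/2}}\le\frac12-\frac\beta8.$$

So quitting is better by at least $3\epsilon$ under $\theta_+$, and playing is better by at least $3\epsilon$ under $\theta_-$.

*The test.* An $\epsilon$-optimal policy takes the better first action with probability at least $2/3$. The learner therefore yields a test between $\theta_+$ and $\theta_-$ with both error probabilities at most $\delta$. The Bretagnolle–Huber inequality [19, Theorem 14.2] states that the two error probabilities of any test between $P$ and $Q$ sum to at least $\frac12e^{-\mathrm{KL}(P\|Q)}$. Hence

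$$2m\,\mathrm{KL}(\theta_+\|\theta_-)\ge\ln\frac1{4\delta},\qquad\text{where}\quad \mathrm{KL}(\theta_+\|\theta_-)\le\frac{(\theta_+-\theta_-)^2}{\theta_-(1-\theta_-)}.\tag{7}$$

The last expression is at most $2\theta_-(e^{2\eta}-1)^2\le128\lambda\eta^2$. Since $\eta\le24\epsilon/(h^{d+2}\ln2)$ and $h\ge H/6$, the bound follows. □

## Appendix D. Proof of Theorem 3

*Step 1: the estimates.* Attach an infinite sequence of draws to each leaf, as in Appendix C. Fix an effect of probability $\theta=p_c(e)>0$, and write $T=T_c(e)$.

- If $m/T>(1+\xi)\theta$, then the first $\lfloor m/((1+\xi)\theta)\rfloor$ draws contain $e$ at least $m$ times. The expected number is at most $m/(1+\xi)$.
- If $m/T<(1-\xi)\theta$, then the first $\lfloor m/((1-\xi)\theta)\rfloor$ draws contain $e$ at most $m-1$ times. The expected number is at least $(m-1)/(1-\xi)$.

By the Chernoff bounds, each event has probability at most $\exp(-\xi^2m/5)$. With probability at least $1-\delta/2$, neither occurs for any $c$ and $e$.

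At the start of an episode, let $\nu_c$ be the true probability of the effects not yet known at $c$. Let $\bar p_c$ be $p_c$ conditioned on the known effects, or $\bar p_c=q_c$ if none is known. Call the episode *accurate* if $\Delta(\bar p,q)\le3\xi$. By (1), all episodes are accurate with probability at least $1-\delta/2$.

In an accurate episode we apply Theorem 1 to the original schema and to the marked schemas. Pairing effects with the same Bernoulli bit does not change the ratio distance, and $2L\cdot3\xi=\kappa$. So for every $c$ and $u$,

$$V_{\bar p}^*-V_{\bar p}^{\pi_0}\le2\kappa,\qquad \big|\Phi_c^*(\bar p,u)-\Phi_c^*(q,u)\big|\le\kappa,\qquad \Phi_c^{\pi_c}(\bar p,u_c)\ge\Phi_c^*(q,u_c)-\kappa.\tag{8}$$

*Step 2: discoveries.* An episode makes a *discovery* if some slot draws an effect that was not known at its leaf when the episode began. Let $D^\pi$ be the probability of a discovery under $\pi$ and $p$.

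Run $\pi$ under $\bar p$, and mark each draw at each leaf $c$ independently with probability $\nu_c$. This run can be coupled with the run under $p$ so that they agree until the first mark, at which point the latter makes a discovery. Therefore

$$|V_p^\pi-V_{\bar p}^\pi|\le D^\pi,\qquad \max_c\Phi_c^\pi(\bar p,\nu_c)\le D^\pi\le\sum_c\Phi_c^*(\bar p,\nu_c).\tag{9}$$

*Step 3: suboptimal episodes lead to discoveries.* Suppose an episode is accurate and its policy is not $\epsilon$-optimal. Exploration costs at most $\epsilon/2$, so (8) and (9) give

$$\epsilon/2<V_p^*-V_p^{\pi_0}\le2\kappa+2\sum_c\Phi_c^*(\bar p,\nu_c).$$

The sum thus exceeds $(4C-1)\kappa\ge3C\kappa$, and some leaf $c$ has $\Phi_c^*(\bar p,\nu_c)>3\kappa$. By (8), $\Phi_c^*(q,\nu_c)>2\kappa$. The power of $1/2$ in $[\nu_c,2\nu_c)$ therefore passes the test in line 6. Hence $u_c<2\nu_c$ and $\Phi_c^*(q,u_c)\ge2\kappa$.

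For a fixed policy, $\Phi_c^\pi(\bar p,u)$ is non-decreasing and concave in $u$, and vanishes at $u=0$. So by (8) and (9),

$$D^{\pi_c}\ge\Phi_c^{\pi_c}(\bar p,\nu_c)\ge\tfrac12\Phi_c^{\pi_c}(\bar p,u_c)\ge\kappa/2.$$

The algorithm follows $\pi_c$ with probability $\epsilon/(2C)$. The episode thus makes a discovery with probability at least $\zeta=\epsilon^2/(64C^2)$.

*Step 4: counting.* Let $Y_j$ indicate a discovery in episode $j$. Let $B_j$ indicate that episode $j$ is accurate and its policy is not $\epsilon$-optimal. The value of $B_j$ is determined by the history and the current task. When $B_j=1$, the conditional expectation of $e^{-Y_j}$ is at most $1-(1-1/e)\zeta\le e^{-\zeta/2}$. Hence

$$\exp\Big(\sum_{j\le J}(\zeta B_j/2-Y_j)\Big)$$

is a non-negative supermartingale in $J$ that starts at 1. By the maximal inequality, with probability at least $1-\delta/2$ it never exceeds $2/\delta$.

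Each discovery increases the count of some effect that had been drawn fewer than $m$ times at its leaf, so $\sum_jY_j\le CKm$. With probability at least $1-\delta$, all episodes are accurate and

$$\sum_jB_j\le\frac2\zeta\Big(CKm+\ln\frac2\delta\Big).$$

Substituting $\zeta$ and $m$ completes the proof. □

## Appendix E. Proof of Theorem 4

**Upper bound in (a).** We bound the influence of the function (3), where $g$ now lists the $G$ reward propositions. Take seeds $\omega$ as in Lemma 2. Fix a sequence of later actions, a time after $t$ and a reward proposition. Let $\chi(y)$ be the truth value of that proposition at that time in the run from $s(y)$ with these actions and seeds. There are at most $GH|\mathcal A|^H$ such functions. The argument for (4) gives

$$F(x)-F(y)\le\sum_\chi P_\omega\big(\chi(x)\ne\chi(y)\big).$$

For fixed $\omega$, each $\chi$ is computed by a circuit of constant depth and size $n^{O(1)}$ from the indicators $[y_i=e]$. To see this, note that an object has only constantly many possible histories of effects since time $t$, and its history determines its attribute values. Keep one gate for each object and history. At time $t+1$ these gates are conjunctions of inputs. Given the gates for time $u$, each atom is a function of constantly many gates, and each quantifier is an AND or OR of fan-in at most $n$. The predicates determine the leaves, and with $\omega$ they determine the gates for time $u+1$. Each of the at most $H$ steps thus adds constant depth and polynomial size.

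Boppana [16] proves that a function computed by an unbounded fan-in circuit of depth $D$ and size $S$ has average sensitivity $O(\log S)^{D-1}$. Average sensitivity is the expected number of single-bit flips of a uniformly random input that change the output.

To apply this under $\mu$, draw $x^0,x^1\sim\mu$ and independent uniform bits $\sigma_i$, and put $x_i=x_i^{\sigma_i}$. Flipping $\sigma_i$ resamples coordinate $i$. For fixed $x^0$ and $x^1$, each circuit input is a constant or a literal in $\sigma_i$. Boppana's bound therefore gives $I_\mu(F)\le(\log n)^{O(1)}$. Locality entered the proofs of Theorems 1 and 2(a) only through Lemma 2, so both hold with $L=(\log n)^{O(1)}$.

**Upper bound in (b).** Suppose $\Delta(p,q)\le\eta$. Then $\ln(p_c/q_c)$ ranges over an interval of length at most $\eta$, and Hoeffding's lemma gives

$$1=E_{p_c}[q_c/p_c]\le\exp\big(-\mathrm{KL}(p_c\|q_c)+\eta^2/8\big).$$

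An episode has $O(n)$ draws. By the chain rule and Pinsker's inequality, $|V_p^\pi-V_q^\pi|=O(\eta\sqrt n)$ for every $\pi$. The proof of Theorem 2(a) now gives $m(n)=O(n)$.

**Lower bounds.** Use lamps as in Appendix C. At step 0 the agent either quits, for reward $1/2$, or plays. At step 1 each lamp stays on with probability $\theta$, and nothing changes afterwards.

For (a), take $2^v$ rows of $v$ lamps, with $v\ge4$ as large as $v2^v\le n$ allows. Playing pays 1 if, for every lamp, some lamp in the same row is off. This proposition is first-order, and it holds with probability $f(\theta)=(1-\theta^v)^{2^v}$. Define $\theta_0$ by $f(\theta_0)=1/2$. Then $\theta_0^v\in[2^{-v-1},2^{-v}]$, so $\theta_0\in[1/4,1/2]$. For $\theta_\pm=\theta_0e^{\pm1/v}$, Bernoulli's inequality gives

$$f(\theta_+)\le2^{-e}<1/4,\qquad f(\theta_-)\ge2^{-1/e}>3/4.$$

The learner must distinguish these parameters, so (7) gives $m=\Omega(v^2)=\Omega(\log^2n)$.

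For (b), playing pays 1 if more than half of the $n$ lamps are on. By (2), its value is at least $15/16$ for $\theta_+=1/2+2/\sqrt n$ and at most $1/16$ for $\theta_-=1/2-2/\sqrt n$. Then (7) gives $m=\Omega(n)$. □
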